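# The clustering semidefinite program and its nonnegative factorization are within a constant factor of k-means

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that the optimal $k$-means cost is at most 24 times the value of the Peng–Wei semidefinite relaxation, for every finite Euclidean data set and every $k$. The same bound follows for the nonnegative Burer–Monteiro factorization at every width. The constant cannot be less than 2, and 2 is the sharp limiting constant when a growing multiple of $k$ clusters is allowed. We also give a determinantal rounding that turns any feasible matrix into at most $k$ centers without reading the data. In every metric, its expected cost is at most 264 times the objective value of that matrix. Finally, for $k\ge2$, the factorized program satisfies the nonconvex Slater's condition with absolute constants.

**Keywords** Clustering · Semidefinite relaxation · Burer–Monteiro factorization · Integrality gap · Primal-dual

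**Mathematics Subject Classification (2010)** 90C22 · 90C26 · 62H30 · 68W25

## 1 Introduction

Large partitioning problems are often relaxed to semidefinite programs, which are then factorized so that first-order methods can handle them. Both steps can change the optimal value. This paper bounds that change for $k$-means clustering. Given $z_1,\dots,z_n\in\mathbb R^m$ and a positive integer $k$, the problem is

$$
\mathrm{OPT}_k:=\min_{F\subset\mathbb R^m,\ |F|\le k}\ \sum_{i=1}^n\operatorname{dist}(z_i,F)^2. \tag{1}
$$

Put $d_{ij}=\|z_i-z_j\|$ and $H_{ij}=d_{ij}^2/2$. The relaxation of Peng and Wei [15] is

$$
\mathrm{SDP}_k:=\begin{cases}\min_X\ \langle H,X\rangle\\ X\mathbf 1=\mathbf 1,\quad \operatorname{tr}X\le k,\\ X\succeq0,\quad X\ge0,\end{cases} \tag{2}
$$

where $X\ge0$ is meant entrywise.

*Example 1* **(Nonnegative Burer–Monteiro factorization)** Set $X=UU^\top$ with $U\in\mathbb R^{n\times r}$, and replace $X\ge0$ by $U\ge0$. This gives

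$$
\mathrm{BM}_{k,r}:=\begin{cases}\min_U\ \langle H,UU^\top\rangle\\ A(U):=UU^\top\mathbf 1=\mathbf 1,\\ U\in C:=\{U\ge0:\ \|U\|_F^2\le k\}.\end{cases} \tag{3}
$$

Program (3) is the clustering example of the relaxed augmented Lagrangian method in [2]. Clearly $\mathrm{SDP}_k\le\mathrm{BM}_{k,r}$. If $r\ge k$, the normalized indicator vectors of a partition into at most $k$ clusters form a feasible factor, whose objective value is the cost of that partition. Hence $\mathrm{BM}_{k,r}\le\mathrm{OPT}_k$ for $r\ge k$.

Two questions arise from this example. The first is whether Programs (2) and (3) say anything about Program (1) on arbitrary data. The recovery guarantees reviewed in Section 4 assume a planted clustering or a separation condition. We know of no earlier bound on $\mathrm{OPT}_k/\mathrm{SDP}_k$ by an absolute constant.

The second question is whether Program (3) satisfies the nonconvex Slater's condition, on which the analysis in [2] rests. The estimate given there needs a lower bound on the smallest singular value of $U$, so it does not cover rank-deficient factors.

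**Contributions.** We answer both questions with no assumption on the data.

- We prove that $\mathrm{OPT}_k\le24\,\mathrm{SDP}_k$ (Theorem 1).
- We round any feasible $X$ to at most $k$ centers, with expected cost at most $264\langle H,X\rangle$ in every metric. The rounding reads only $X$ (Theorem 2).
- We show that 2 is the sharp constant in two related comparisons: between Programs (3) and (2) at width $r\ge n$, and between $\mathrm{OPT}_t$ and $\mathrm{SDP}_k$ as $t/k\to\infty$ (Theorem 3).
- We verify the nonconvex Slater's condition for Program (3), for all $n$, $r$ and $k\ge2$ (Theorem 4).

The worst ratio $\mathrm{OPT}_k/\mathrm{SDP}_k$ therefore lies in $[2,24]$. We do not determine it exactly. We also make no claim that a local method reaches a global minimizer of Program (3).

## 2 Preliminaries

**Notation.** Let $\mathcal X_k$ be the feasible set of Program (2). Each $X\in\mathcal X_k$ is stochastic and positive semidefinite. Its eigenvalues therefore lie in $[0,1]$, and one of them equals 1. In particular, $\operatorname{tr}X\ge1$ and $\|X\|_F^2\le k$. If $f\in\mathbb R^n$ and $Z$ has rows $z_i^\top$, then

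$$
f^\top(I-X)f=\tfrac12\sum_{i,j}X_{ij}(f_i-f_j)^2,\qquad \langle H,X\rangle=\langle ZZ^\top,I-X\rangle. \tag{4}
$$

The *matrix of a partition* is the orthogonal projection $\Pi$ onto the vectors that are constant on each cluster. The $k$-means cost of the partition is $\langle H,\Pi\rangle$. We write $s_+=\max(s,0)$, and logarithms are natural.

**The Diagonal.** Linear programming relaxations of clustering read $X_{jj}$ as the amount of a center opened at $j$, and impose $X_{ij}\le X_{jj}$. Program (2) has no such constraint. The next lemma, proved in Appendix A, replaces it by treating $(i,j)$ and $(j,i)$ together. It holds for any metric $d$, with $H_{ij}=d_{ij}^2/2$. Throughout, distinct indices may be at distance zero.

**Lemma 1** *Let $X\in\mathcal X_k$. Suppose that $\alpha\in\mathbb R^n$, an entrywise nonnegative matrix $N$, and $c\ge0$ satisfy*

$$
\alpha_i+\alpha_j\le2\sqrt{N_{ij}N_{ji}}+c\,d_{ij}^2,\qquad\forall i,j. \tag{5}
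$$

*Then*

$$
\sum_i\alpha_i\le\sum_jX_{jj}\sum_iN_{ij}+c\,\langle H,X\rangle.
$$

**Changing the Number of Clusters.** The sequence $\mathrm{OPT}_k$ is convex up to a factor of two. This is proved in Appendix B.

**Lemma 2** *Let $1\le k_1<k<k_2\le n$ be integers, and write $k=\theta k_1+(1-\theta)k_2$. Then*

$$
\mathrm{OPT}_k\le2\big(\theta\,\mathrm{OPT}_{k_1}+(1-\theta)\,\mathrm{OPT}_{k_2}\big).
$$

**Nonconvex Slater's Condition.** Let $T_C(U)$ be the closure of the cone of feasible directions of $C$ at $U$. Let $P_{T_C(U)}$ be the projection onto it, and $DA(U)$ the Jacobian of $A$. The condition of [2], with its auxiliary subspace taken to be the whole space, asks for $\rho,\eta_{\min}>0$ such that

$$
\big\|P_{T_C(U)}(DA(U)^\top v)\big\|_F\ge\eta_{\min}\|v\|,\qquad\forall v\in\mathbb R^n, \tag{6}
$$

whenever $U\in C$ and $\|A(U)-\mathbf 1\|\le\rho$.

## 3 Algorithm & Guarantees

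### 3.1 Algorithm

Because its spectrum lies in $[0,1]$, a feasible $X$ is the kernel of a determinantal point process with $\operatorname{tr}X$ points on average. We use that process to choose centers. The eigenvalues are rounded dependently, so the number of centers never exceeds $k$.

> **Input:** $X\in\mathcal X_k$.
>
> 1. Write $X=\sum_l\sigma_lv_lv_l^\top$ with orthonormal $v_l$.
> 2. While two values $\sigma_l,\sigma_{l'}$ lie in $(0,1)$, replace them by $\sigma_l+\delta$ and $\sigma_{l'}-\delta$. Here $\delta$ is one of the two extreme values that keep both numbers in $[0,1]$, chosen at random with mean zero.
> 3. If one value remains in $(0,1)$, raise it to 1. Let $V$ have as columns the $v_l$ with $\sigma_l=1$, and let $k'$ be their number.
> 4. Output a set $S$ of $k'$ indices with probability $\det(V_S)^2$, where $V_S$ consists of the rows of $V$ indexed by $S$.

Step 2 preserves $\sum_l\sigma_l$, so $1\le k'\le k$. The probabilities in Step 4 sum to one by the Cauchy–Binet formula.

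*Remark 1* If $X$ is the matrix of a partition, the algorithm picks one uniformly random point from each cluster. If $X$ is given as $UU^\top$, Step 1 is a thin singular value decomposition of $U$. With the sequential sampler of [10], the number of arithmetic operations is linear in $n$ and polynomial in $r$.

### 3.2 Guarantees

The main result is proved in Appendix D.

**Theorem 1** *For all $z_1,\dots,z_n\in\mathbb R^m$ and all positive integers $k,r$,*

$$
\mathrm{OPT}_k\le24\,\mathrm{SDP}_k\le24\,\mathrm{BM}_{k,r}.
$$

The theorem can also be stated without reference to data.

**Corollary 1** *For every $X\in\mathcal X_k$, there is a random partition into at most $k$ clusters whose matrix $\Pi$ satisfies $\mathbb E(I-\Pi)\preceq24(I-X)$.*

The corollary comes from the minimax theorem. The algorithm of Section 3.1 is an explicit alternative with a larger constant, and it needs no Euclidean structure. Its analysis rests on the following bound for the probability of missing a set, proved in Appendix C. Put

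$$
y_j=X_{jj},\qquad y(B)=\sum_{j\in B}y_j,\qquad \omega(s)=\min(1,e^{1-s}).
$$

**Lemma 3** *For every index set $B$ and every nonzero $f\in\mathbb R^n$ supported in $B$, the output $S$ satisfies*

$$
\Pr(S\cap B=\emptyset)\le\omega(y(B))\,\frac{f^\top(I-X)f}{\|f\|^2}.
$$

**Theorem 2** *Let $X\in\mathcal X_k$ and let $S$ be the output of the algorithm. Then $1\le|S|\le k$. For every metric $d$ on $\{1,\dots,n\}$, with $H_{ij}=d_{ij}^2/2$,*

$$
\mathbb E\sum_i\min_{j\in S}d_{ij}^2\le264\,\langle H,X\rangle.
$$

The proof is in Appendix E.

*Remark 2* An augmented Lagrangian method returns only a nearly feasible factor, which can be repaired before rounding. Let $k\ge2$, $U\in C$ and $q=A(U)$, with $\|q-\mathbf 1\|_\infty\le\rho<1$. Discard zero columns and put

$$
s=U^\top\mathbf 1,\qquad W_{il}=\frac{U_{il}s_l}{q_i},\qquad \hat U_{il}=\frac{W_{il}}{(\sum_jW_{jl})^{1/2}},\qquad\beta=\frac{1+\rho}{(1-\rho)^2}.
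$$

The rows of $W$ sum to one, so $A(\hat U)=\mathbf 1$. Since $\sum_jW_{jl}\ge s_l^2/(1+\rho)$, we also have $\hat U\le\sqrt\beta\,U$ entrywise. With $\theta=(\beta-1)k/(\beta k-1)$, the matrix $(1-\theta)\hat U\hat U^\top+\theta\mathbf 1\mathbf 1^\top/n$ lies in $\mathcal X_k$. Its objective value is at most $\beta\langle H,UU^\top\rangle+2(\beta-1)\mathrm{OPT}_1$.

The next theorem, proved in Appendix F, gives two comparisons with a sharp constant.

**Theorem 3** *(i) For every Euclidean data set and every $k$,*

$$
\mathrm{BM}_{k,r}\le2\,\mathrm{SDP}_k\quad\text{if } r\ge n,\qquad\quad \mathrm{OPT}_t\le\big(2+21\sqrt{k/t}\big)\,\mathrm{SDP}_k\quad\text{if } t\ge49k.
$$

*(ii) For every $\varepsilon\in(0,1)$ and every positive integer $K$, there are a Euclidean data set and an integer $k$ such that*

$$
\mathrm{OPT}_{Kk}\ \ge\ \inf_r\mathrm{BM}_{Kk,r}\ \ge\ (2-\varepsilon)\,\mathrm{SDP}_k>0.
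$$

Thus, at unrestricted width, replacing $UU^\top\ge0$ by $U\ge0$ costs a factor of exactly two in the worst case. The last result is proved in Appendix G.

**Theorem 4** *Let $k\ge2$. For all $n$ and $r$, inequality (6) holds with $\eta_{\min}=1/5$ at every $U\in C$ with $\|A(U)-\mathbf 1\|_\infty\le1/2$. In particular, Program (3) satisfies the nonconvex Slater's condition with $\rho=1/2$.*

The convergence theorem of [2] has further hypotheses, including a bound on the diameter of $C$. Theorem 4 does not address those.

## 4 Related Work

Peng and Wei [15] introduced Program (2) with $\operatorname{tr}X=k$. For $k\le n$ the value is the same, since $X$ can be mixed with the identity. Their 2-approximation algorithm solves $k$-means after a projection onto principal components. Its guarantee is relative to $\mathrm{OPT}_k$ and does not bound the gap of the relaxation.

Recovery by Program (2) has been proved for separated balls [4,11] and for mixture models [6,14]. For the nonnegative factorization, [20] proves local linear convergence under a Gaussian mixture model, and [19] develops a second-order method whose global guarantee assumes a benign landscape. A regularity condition of the type (6) also underlies the augmented Lagrangian analysis in [16].

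The standard linear program for $k$-means, which includes the constraints $X_{ij}\le X_{jj}$, is known to have a constant gap [1,12]. Our constants do not improve the approximation ratios known for Program (1). What is new is a worst-case guarantee for Programs (2) and (3) themselves.

The proof of Theorem 1 adapts the dual-growth and Lagrangian method of Jain and Vazirani [12]. The Euclidean estimate for a point that pays several centers comes from [1,8]. The use of different distance scales for paying and for connecting appears in [5]. Lemma 2 is a Euclidean form of the rounding of two-solution mixtures in [12,13]. The link to Program (2) is Lemma 1, a version of the Schur test, together with prices that satisfy (5).

In the algorithm, Step 2 is the pivotal method [7] and Step 4 is the spectral sampling of [10]. Analyzing such steps through a concave function follows [9]. Determinantal processes have been used to build coresets [17], and they arise as the well-spread roots of random spanning forests [3]. We are not aware of an earlier inequality like Theorem 2.

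## A Proof of Lemma 1

Since $X\succeq0$, we have $X_{ij}\le\sqrt{X_{ii}X_{jj}}$. Hence

$$
X_{ij}\sqrt{N_{ij}N_{ji}}\le\tfrac12\big(X_{jj}N_{ij}+X_{ii}N_{ji}\big).
$$

Multiply (5) by $X_{ij}/2\ge0$ and sum over $i,j$. The left side becomes $\sum_i\alpha_i$ because $X\mathbf 1=\mathbf 1$, and the display bounds the right side. ∎

## B Proof of Lemma 2

**Merging within one group.** Consider $s\ge2$ clusters with sizes $w_l$, centroids $c_l$, total size $w$ and overall centroid $\bar c$. Merging all of them raises the cost by $J=\sum_lw_l\|c_l-\bar c\|^2$. Leaving cluster $l$ out of the merge lowers this amount by

$$
\frac{w_l}{1-w_l/w}\,\|c_l-\bar c\|^2.
$$

Under the probabilities $(1-w_l/w)/(s-1)$, the mean of this saving is $J/(s-1)$. So some $s-1$ of the clusters can be merged for at most $J(s-2)/(s-1)$. By induction, for each $1\le q\le s$, some $q$ of them can be merged for at most

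$$
\frac{q-1}{s-1}\,J. \tag{7}
$$

**Choosing the merges.** Write $a^2=\mathrm{OPT}_{k_1}$ and $b^2=\mathrm{OPT}_{k_2}$, with $a\ge b\ge0$. Take an optimal partition into exactly $k_2$ nonempty clusters, and let $c(i)$ be the centroid of the cluster of $i$. Take an optimal set $F$ of at most $k_1$ centers, and let $f(i)\in F$ be nearest to $z_i$.

Group the clusters according to the point of $F$ nearest to their centroid. Let group $G$ contain $s_G$ clusters and have merging cost $J_G$. Then

$$
\sum_GJ_G\le\sum_i\operatorname{dist}(c(i),F)^2\le\sum_i\|c(i)-f(i)\|^2\le(a+b)^2.
$$

Give each group with $s_G\ge2$ a supply of $s_G-1$ tokens, each of price $J_G/(s_G-1)$. There are at least $k_2-k_1$ tokens. The cheapest $k_2-k=\theta(k_2-k_1)$ of them therefore cost at most $\theta(a+b)^2$ in total. If $q-1$ of these belong to $G$, merge $q$ clusters of $G$ as in (7). This leaves $k$ clusters. Since also $\mathrm{OPT}_k\le a^2$,

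$$
\mathrm{OPT}_k\le\min\big\{a^2,\ b^2+\theta(a+b)^2\big\}.
$$

Let $\delta=\sqrt{\theta(a^2-b^2)}$. If $a-b\le\delta$, the first term is at most $(b+\delta)^2$. Otherwise

$$
\theta(a+b)^2=\delta^2\Big(1+\frac{2b}{a-b}\Big)\le\delta^2+2b\delta,
$$

so the second term is at most $(b+\delta)^2$. In both cases $\mathrm{OPT}_k\le2(b^2+\delta^2)=2(\theta a^2+(1-\theta)b^2)$. ∎

## C Proof of Lemma 3

Let $w_l$ be the restriction of $v_l$ to $B$. For $\sigma\in[0,1]^n$, put $R(\sigma)=I-\sum_l\sigma_lw_lw_l^\top\succeq0$. Given the values $\sigma$ after Step 3, the Cauchy–Binet formula shows that $S$ misses $B$ with probability

$$
\det(V_{B^c}^\top V_{B^c})=\det(I-V_B^\top V_B)=\det R(\sigma).
$$

One move of Step 2 changes $\det R$ to $\det(R-\delta w_lw_l^\top+\delta w_{l'}w_{l'}^\top)$, a polynomial of degree at most two in $\delta$. If $R\succ0$, its coefficient of $\delta^2$ is

$$
\det R\cdot\Big[(w_l^\top R^{-1}w_{l'})^2-(w_l^\top R^{-1}w_l)(w_{l'}^\top R^{-1}w_{l'})\Big]\le0.
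$$

By continuity, this coefficient is also nonpositive for singular $R$. Since $\delta$ has mean zero, Step 2 does not increase $\mathbb E\det R$. Step 3 decreases $R$ in the semidefinite order. Therefore

$$
\Pr(S\cap B=\emptyset)\le\det(I-X_{BB}).
$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $X_{BB}$. They lie in $[0,1]$ and sum to $y(B)$. Thus $\prod_{l\ge2}(1-\mu_l)\le\omega(y(B))$. Also $1-\mu_1\le f^\top(I-X)f/\|f\|^2$. Multiplying these two bounds completes the proof. ∎

## D Proof of Theorem 1

We may assume $k<n$. Fix $\lambda>0$. We first construct a nonempty index set $S$ such that

$$
\mathrm{OPT}_{|S|}+3\lambda|S|\le12\,\mathrm{SDP}_k+3\lambda k. \tag{8}
$$

**The construction.** Start with $S=\emptyset$ and let the time $t$ increase from 0. Indices will be added to $S$, and $t_a$ denotes the time at which $a$ is added. Define the *price* of $i$ and the *load* of $j$ by

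$$
\alpha_i(t)=\min\Big\{t,\ \min_{a\in S}\max\big(t_a,\tfrac13d_{ia}^2\big)\Big\},\qquad \sum_i\big(\alpha_i(t)-d_{ij}^2\big)_+ .
$$

Initially no index is blocked. Whenever an unblocked index $a$ has load $\lambda$, add it to $S$ and *block* every $j$ with $d_{ja}^2\le\frac{12}5t_a$, including $a$ itself. Ties are processed one at a time.

An addition at time $t$ changes no price at that time, so prices and loads are continuous. At least one and at most $n$ indices are added. For the final set $S$, put

$$
\alpha_i=\min_{a\in S}\max\big(t_a,\tfrac13d_{ia}^2\big). \tag{9}
$$

Then $\alpha_i(t)=\min(t,\alpha_i)$ for all $t$. Let $\tau_j$ be the time at which $j$ is first blocked, with $\tau_j=\infty$ if it never is. Define

$$
N_{ij}=\big(\min(\alpha_i,\tau_j)-d_{ij}^2\big)_+.
$$

By construction,

$$
\sum_iN_{ij}\le\lambda\quad\text{for all } j,\qquad\quad \tau_a=t_a\ \text{ and }\ \sum_iN_{ia}=\lambda\quad\text{for } a\in S. \tag{10}
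$$

Moreover, distinct $a,b\in S$ satisfy $d_{ab}^2>\frac{12}5\min(t_a,t_b)$.

**The prices pay for the clustering.** Let $g_i=\min_{a\in S}d_{ia}^2$. We claim that

$$
\tfrac13g_i+\sum_{a\in S}N_{ia}\le\alpha_i. \tag{11}
$$

Let $P=\{a\in S:N_{ia}>0\}$ and $q=|P|$. If $a\in P$, then $d_{ia}^2<t_a$. By (9), this gives $\alpha_i\le t_a$ and $N_{ia}=\alpha_i-d_{ia}^2$. For $q=0$, the claim follows from (9). For $q=1$, it follows from $g_i\le d_{ia}^2$.

For $q\ge2$, the centroid minimizes the sum of squared distances, so

$$
\Sigma:=\sum_{a\in P}d_{ia}^2\ \ge\ \frac1q\sum_{\{a,b\}\subset P}d_{ab}^2\ \ge\ \frac65(q-1)\alpha_i.
$$

Since $g_i\le\Sigma/2$, the left side of (11) is at most $q\alpha_i-\frac56\Sigma\le\alpha_i$. This proves the claim. Summing (11) over $i$ and using (10) gives

$$
\tfrac13\mathrm{OPT}_{|S|}+\lambda|S|\le\sum_i\alpha_i. \tag{12}
$$

**The prices satisfy (5) with $c=4$.** For all $i,j$,

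$$
|\sqrt{\alpha_i}-\sqrt{\alpha_j}|\le\frac{d_{ij}}{\sqrt3},\qquad\quad\alpha_i\le\tau_j+\frac53d_{ij}^2. \tag{13}
$$

The first inequality follows from (9) and the triangle inequality. The second is trivial if $\tau_j=\infty$. Otherwise let $a$ be the index that first blocks $j$, so that $\tau_j=t_a$. Then

$$
\tfrac13d_{ia}^2\le\tfrac13\big(\tfrac54d_{ja}^2+5d_{ij}^2\big)\le t_a+\tfrac53d_{ij}^2,
$$

and (9) applies. Taking $i=j$ in (13) shows that $\alpha_j\le\tau_j$ for every $j$.

Now let $\alpha_i\ge\alpha_j$ and $d=d_{ij}$. The preceding inequalities give

$$
N_{ji}=(\alpha_j-d^2)_+,\qquad N_{ij}\ge N_{ji},\qquad N_{ij}\ge\alpha_i-\tfrac83d^2. \tag{14}
$$

If $d=0$, then $\alpha_i=\alpha_j$ and (5) follows. Otherwise put $\sigma=(\alpha_i+\alpha_j)/d^2$ and $\delta=(\alpha_i-\alpha_j)/d^2$. We must show that $2\sqrt{N_{ij}N_{ji}}\ge(\sigma-4)d^2$.

If $\delta\le2$, then (14) gives $2\sqrt{N_{ij}N_{ji}}\ge2(\alpha_j-d^2)=(\sigma-\delta-2)d^2$, which suffices.

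Suppose $\delta>2$. The first inequality in (13) gives $\delta^2\le\frac23\sigma$, so $\sigma>6$. The numbers $x=\alpha_i/d^2-\frac83$ and $x'=\alpha_j/d^2-1$ have positive sum $\sigma-\frac{11}3$, and

$$
\begin{aligned}
4xx'&=\big(\sigma-\tfrac{11}3\big)^2-\big(\delta-\tfrac53\big)^2\\
&=(\sigma-4)^2+\big(\tfrac23\sigma-\delta^2\big)+\tfrac{10\delta-16}3\ \ge\ (\sigma-4)^2.
\end{aligned}
$$

Hence $x,x'>0$, and (14) gives $4N_{ij}N_{ji}\ge4xx'd^4\ge(\sigma-4)^2d^4$, as required.

Lemma 1, applied to an optimal $X$, and (10) now give $\sum_i\alpha_i\le\lambda k+4\,\mathrm{SDP}_k$. Together with (12), this proves (8).

**Removing the multiplier.** Let $\varphi$ be the largest convex function on $[1,n]$ with $\varphi(j)\le\mathrm{OPT}_j$ for $j=1,\dots,n$. Either $\varphi(k)=\mathrm{OPT}_k$, or $\varphi(k)$ is a convex combination of the kind in Lemma 2. Thus $\mathrm{OPT}_k\le2\varphi(k)$.

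If $\varphi(k)=0$, we are done. Otherwise, since $\varphi(n)=0$, the right derivative of $\varphi$ at $k$ is negative. Write it as $-3\lambda$, and take the set $S$ for this $\lambda$. By convexity and (8),

$$
\varphi(k)\le\varphi(|S|)+3\lambda(|S|-k)\le12\,\mathrm{SDP}_k.
$$

This proves Theorem 1. ∎

**Proof of Corollary 1.** Every $G\succeq0$ is the Gram matrix $ZZ^\top$ of some data set. By Theorem 1 and (4), some partition into at most $k$ clusters satisfies $\langle G,(I-\Pi)-24(I-X)\rangle\le0$. Apply the minimax theorem to this pairing, with $G$ ranging over $\{G\succeq0:\operatorname{tr}G=1\}$ and the other player choosing a distribution on the finitely many partitions. ∎

## E Proof of Theorem 2

Let $B(i,R)=\{j:d_{ij}\le R\}$ and $\pi(B)=\Pr(S\cap B=\emptyset)$. Then

$$
\mathbb E\min_{j\in S}d_{ij}^2=25\int_0^\infty\pi(B(i,5R))\,2R\,dR.
$$

If $v\in B(i,R)$, then $B(v,4R)\subset B(i,5R)$. Since $1\le(1-s)_+ +s$ for every $s$,

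$$
\pi(B(i,5R))\le\big(1-y(B(i,R))\big)_+ +\sum_{v\in B(i,R)}y_v\,\pi(B(v,4R)).
$$

Summing over $i$ bounds the expected cost by $25(I_1+I_2)$, where

$$
I_1=\sum_i\int_0^\infty\big(1-y(B(i,R))\big)_+\,2R\,dR,\qquad I_2=\sum_vy_v\int_0^\infty|B(v,R)|\,\pi(B(v,4R))\,2R\,dR.
$$

**Bounding $I_1$.** Let $a_i$ be the least $R\ge0$ with $y(B(i,R))\ge1$. It exists because $\operatorname{tr}X\ge1$, and the triangle inequality gives $|a_i-a_j|\le d_{ij}$. Put $\alpha_i=a_i^2$ and $N_{ij}=(\alpha_i-d_{ij}^2)_+$. Integrating over $[0,a_i]$ gives

$$
I_1=\sum_i\alpha_i-\sum_jy_j\sum_iN_{ij}.
$$

We check (5) with $c=5$. It is an equality if $d_{ij}=0$, so rescale to $d_{ij}=1$. Let $\sigma=\alpha_i+\alpha_j$. Only the case $\sigma>5$ needs proof. With $w=(a_i-a_j)^2\le1$, we have $(\alpha_i-\alpha_j)^2=w(2\sigma-w)\le2\sigma-1$. Hence

$$
4(\alpha_i-1)(\alpha_j-1)=(\sigma-2)^2-(\alpha_i-\alpha_j)^2\ge(\sigma-1)(\sigma-5)\ge(\sigma-5)^2.
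$$

The two factors on the left have positive sum and positive product, so they equal $N_{ij}$ and $N_{ji}$. Thus (5) holds, and Lemma 1 gives $I_1\le5\langle H,X\rangle$.

**Bounding $I_2$.** Let $\chi(s)=\min(1,(2-s)_+)$. The vector $f_j=\chi(d_{vj}/R)$ is supported in $B(v,4R)$, and $\|f\|^2\ge|B(v,R)|$. By Lemma 3 and (4),

$$
I_2\le\frac12\sum_{j,l}X_{jl}\sum_vy_v\int_0^\infty\omega\big(y(B(v,4R))\big)\Big(\chi\big(\tfrac{d_{vj}}R\big)-\chi\big(\tfrac{d_{vl}}R\big)\Big)^2\,2R\,dR. \tag{15}
$$

We make three observations.

First, put $\omega_{jv}=\omega(y(B(j,d_{jv})))$. The square in (15) vanishes unless $d_{vj}<2R$ or $d_{vl}<2R$. In the former case $B(j,d_{jv})\subset B(v,4R)$, and the latter case is symmetric. Since $\omega$ is nonincreasing, the factor $\omega(\cdot)$ in (15) may be bounded by $\omega_{jv}+\omega_{lv}$.

Second, order the indices $v$ by distance from $j$. The ball $B(j,d_{jv})$ contains $v$ and all earlier indices. Therefore

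$$
\sum_vy_v\,\omega_{jv}\le\int_0^\infty\omega(s)\,ds=2.
$$

Third, for $0\le u\le u'$,

$$
\chi(u/R)-\chi(u'/R)=\int_u^{u'}R^{-1}\,\mathbf 1_{\{s/2<R<s\}}\,ds.
$$

For each $s>0$, the integrand has squared norm $2\log2$ in $L^2(2R\,dR)$. Minkowski's inequality and $|d_{vj}-d_{vl}|\le d_{jl}$ give

$$
\int_0^\infty\Big(\chi\big(\tfrac{d_{vj}}R\big)-\chi\big(\tfrac{d_{vl}}R\big)\Big)^2\,2R\,dR\le(2\log2)\,d_{jl}^2.
$$

Substituting these three bounds into (15) yields $I_2\le(8\log2)\langle H,X\rangle$. Finally, $25(5+8\log2)<264$. ∎

## F Proof of Theorem 3

### F.1 Upper bounds

Let $X$ be optimal for Program (2). The factor $U=X$, padded with zero columns, is feasible for Program (3). Since $I-X^2\preceq2(I-X)$, identity (4) gives the first bound.

For the second bound, write $E=\mathrm{SDP}_k$. By Theorem 1 we may assume $E>0$. Put

$$
\epsilon=7\sqrt{k/t}\le1,\qquad e_s=\mathrm{OPT}_s-2(1+\epsilon)E.
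$$

Fix $s\ge k$, and let $g_i$ be the squared distance from $z_i$ to an optimal set of at most $s$ centers. Define $M_{ij}=(g_i-(1+\epsilon)d_{ij}^2)_+$.

Adding $z_j$ as a center shows that $\sum_iM_{ij}\le e_s-e_{s+1}$. The inequality $g_i\le(1+1/\epsilon)g_j+(1+\epsilon)d_{ij}^2$ shows that $M_{ij}\le2g_j/\epsilon$. Since $\sum_jg_j\le24E$, it follows that

$$
\|M\|_F^2\le48E\,(e_s-e_{s+1})/\epsilon.
$$

On the other hand,

$$
e_s=\sum_{i,j}X_{ij}\big(g_i-(1+\epsilon)d_{ij}^2\big)\le\langle X,M\rangle\le\sqrt k\,\|M\|_F.
$$

If $e_t\le0$, we are done. Otherwise $e_k\ge\dots\ge e_t>0$, and for $k\le s<t$,

$$
\frac1{e_{s+1}}-\frac1{e_s}\ge\frac{e_s-e_{s+1}}{e_s^2}\ge\frac\epsilon{48kE}.
$$

Since $t-k\ge48k/\epsilon^2$, summing gives $e_t\le\epsilon E$. Hence $\mathrm{OPT}_t\le(2+3\epsilon)E$, which proves (i).

### F.2 Lower bound

We use the following consequence of [18, Theorem 1.1]. Let $R$ be a symmetric matrix of order $L\ge3$, and let $V$ contain each index independently with probability $q$. Then, for an absolute constant $c_0$,

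$$
\mathbb E\|R_{VV}\|\le c_0\Big(q\|R\|+\sqrt{q\log L}\,\max_x\|Re_x\|+\log L\,\max_{x,x'}|R_{xx'}|\Big). \tag{16}
$$

Here matrix norms are spectral norms and $e_x$ is a coordinate vector.

**The data.** Fix $\eta\in(0,1/4)$, and let $\psi(v)=v\log(e^2/v)$ with $\psi(0)=0$. This function is concave and increasing on $[0,1]$. Choose $p\in(0,1/2)$ small enough that

$$
\psi((1-4\eta)p)\le(1-3\eta)\,p\log(1/p).
$$

Then choose an integer $t\ge2$ with $(t+1)p^{\eta pt}<1$. Put

$$
q=p^{(1-2\eta)pm},\qquad\mu=p^{(1-\eta)pm}.
$$

The data set $V$ contains each point of $\{0,1\}^m$ independently with probability $q$. Squared distances are then Hamming distances. We let $m\to\infty$ with $\eta,p,t,K$ fixed, and all claims about $V$ hold with probability tending to one. The ratio $\mu/q$ decays exponentially. Also $n=|V|\to\infty$, because $p\log(1/p)<\log2$.

**Every nonnegative factor is expensive.** For an ordered $t$-tuple in $\{0,1\}^m$, let $\theta_c$ be the fraction of ones in coordinate $c$, and let $v_c=\theta_c(1-\theta_c)$. The mean squared distance over pairs of different positions in the tuple is $\frac{2t}{t-1}\sum_cv_c$. Call the tuple *tight* if $\sum_cv_c\le(1-4\eta)pm$.

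The binary entropy $h$ satisfies $h(\theta)\le\psi(v)$ for $v=\theta(1-\theta)$, because

$$
h(\theta)-v\log\tfrac1v=\theta^2\log\tfrac1\theta+(1-\theta)^2\log\tfrac1{1-\theta}\le2v.
$$

There are $(t+1)^m$ vectors $(\theta_c)$, and each arises from at most $\exp(t\sum_ch(\theta_c))$ tuples. By concavity of $\psi$, there are at most $(t+1)^mp^{-(1-3\eta)pmt}$ tight tuples. A tuple of distinct points lies in $V$ with probability $q^t$. The expected number of tight tuples of distinct points in $V$ is therefore at most $((t+1)p^{\eta pt})^m\to0$. So $V$ contains none.

Let $\nu$ be any probability vector on $V$. With probability at least $1-t^2\|\nu\|^2$, a tuple of $t$ independent samples from $\nu$ has distinct entries. Taking the expectation of its mean squared distance gives

$$
\nu^\top H\nu\ge(1-4\eta)\,pm\,\big(1-t^2\|\nu\|^2\big).
$$

Write the nonzero columns of a feasible factor with trace budget $k'$ as $s_l\nu_l$, with probability vectors $\nu_l$. Then $\sum_ls_l^2=\mathbf 1^\top UU^\top\mathbf 1=n$ and $\sum_ls_l^2\|\nu_l\|^2\le k'$. Consequently, for all $k'$ and $r$,

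$$
\mathrm{BM}_{k',r}\ge(1-4\eta)\,pm\,(n-t^2k'). \tag{17}
$$

**A cheap feasible matrix.** For $x,x'\in\{0,1\}^m$ at Hamming distance $\delta$, let $T_{xx'}=p^\delta(1-p)^{m-\delta}$. This matrix is a tensor power of a stochastic positive semidefinite matrix, so it has both properties. Obtain $T'$ by setting to zero the entries with $|\delta-pm|>\eta pm$.

Every row of $T-T'\ge0$ has the same sum $\zeta$, and $\zeta\to0$ by the law of large numbers. Hence $T'\succeq-\zeta I$. Also, $T'$ has zero diagonal and entries at most $\mu$, so $(T'^2)_{xx}\le\mu$.

Let $\kappa=\max(\zeta,1/m)$. Write $T'=P+R$, where $P$ is the part of the spectral decomposition with eigenvalues above $\kappa$. Then

$$
\|R\|\le\kappa,\qquad R^2\preceq T'^2,\qquad0\preceq P\preceq T'^2/\kappa.
$$

So the columns of $R$ have norm at most $\sqrt\mu$, and its entries are at most $\mu+\mu/\kappa\le2m\mu$ in absolute value. By (16) and Markov's inequality, $\|R_{VV}\|/q\to0$ in probability. Therefore $Y=T'_{VV}/q$ satisfies $Y\succeq-o(1)I$.

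For each $x$, the sum $\sum_{x'\in V}T'_{xx'}/q$ has mean $1-\zeta$ and independent terms in $[0,\mu/q]$. Bernstein's inequality and a union bound over the $2^m$ choices of $x$ show that all row sums of $Y$ are $1+o(1)$.

Put $\gamma=\eta/(3Kt^2)$ and

$$
X=(1-\gamma)Y+\operatorname{Diag}\big(\mathbf 1-(1-\gamma)Y\mathbf 1\big).
$$

The diagonal entries of $X$ are uniformly $\gamma+o(1)$. For large $m$, it follows that $X\in\mathcal X_k$ with $k=\lceil2\gamma n\rceil\le3\gamma n$. Every pair in the support of $X$ has squared distance at most $(1+\eta)pm$. Thus

$$
\mathrm{SDP}_k\le\tfrac12(1+\eta)\,pmn.
$$

Also $\mathrm{SDP}_k>0$, since the points are distinct and $k<n$. By (17) with $k'=Kk$,

$$
\frac{\mathrm{BM}_{Kk,r}}{\mathrm{SDP}_k}\ge\frac{2(1-4\eta)(1-\eta)}{1+\eta},\qquad\forall r.
$$

Taking $\eta$ small proves (ii). ∎

## G Proof of Theorem 4

Let $\|v\|=1$. Put $s=U^\top\mathbf 1$, $q=Us=A(U)$ and $\gamma=\sum_iq_iv_i^2\ge1/2$. The Jacobian acts by

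$$
DA(U)\Delta=\Delta s+U\Delta^\top\mathbf 1.
$$

It suffices to find $\Delta\in T_C(U)$ with

$$
\langle v,DA(U)\Delta\rangle\ge\gamma,\qquad\|\Delta\|_F\le3\sqrt\gamma. \tag{18}
$$

Indeed, the left side of (6) is then at least $\gamma/\|\Delta\|_F\ge\sqrt\gamma/3>1/5$.

**Scaling the rows.** Let $\Delta_1=\operatorname{Diag}(v)U$. Since $U\ge0$, we have $(UU^\top)_{ii}\le q_i$. Therefore

$$
\langle v,DA(U)\Delta_1\rangle=\gamma+\|U^\top v\|^2\ge\gamma,\qquad\|\Delta_1\|_F^2\le\gamma.
$$

The matrix $\Delta_1$ vanishes wherever $U$ does. If $\|U\|_F^2<k$, it is a feasible direction, and (18) holds.

**Correcting the norm.** Suppose $\|U\|_F^2=k$. Note that $\|s\|^2=\sum_iq_i>0$, and define

$$
W=\frac{Uss^\top}{\|s\|^2}\ge0,\qquad\Delta_0=W-U.
$$

We have $Ws=q$ and $W^\top\mathbf 1=s$, so $DA(U)\Delta_0=0$. The matrix $W$ is an orthogonal projection of $U$, and $\|W\|_F^2=\sum_iq_i^2/\sum_iq_i\le3/2$. Since $k\ge2$,

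$$
-\langle\Delta_0,U\rangle=\|\Delta_0\|_F^2=k-\|W\|_F^2\ge k/4.
$$

Let $\theta=\sqrt{k\gamma}/\|\Delta_0\|_F^2$. For every $\theta'>\theta$, the matrix $\Delta_1+\theta'\Delta_0$ is nonnegative wherever $U$ vanishes. Its inner product with $U$ is negative, because $\langle\Delta_1,U\rangle\le\sqrt{k\gamma}$. It is therefore a feasible direction, and so $\Delta=\Delta_1+\theta\Delta_0$ lies in $T_C(U)$.

Finally, $DA(U)\Delta=DA(U)\Delta_1$ and $\|\Delta\|_F\le\sqrt\gamma+\sqrt{k\gamma}/\|\Delta_0\|_F\le3\sqrt\gamma$. This gives (18) and completes the proof. ∎
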